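\documentclass[12pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,bbm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\GT}{\mathrm{GT}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ones}{\mathbbm{1}}
\newcommand{\rsp}{\mathrm{rowspan}}
\newcommand{\capac}{\mathrm{cap}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\T}{^\mathsf{T}}

\title[Invariant monomials for ML estimation in log-linear models]{Invariant monomials \\ for maximum likelihood estimation \\ in log-linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}

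\begin{document}

\begin{abstract}
Am\'endola, Kohn, Reichenbach and Seigal showed that the maximum likelihood estimate in a log-linear model exists exactly when a certain torus orbit is closed, and that it can be read off from a zero of the moment map. We give a short, self-contained proof of both results, starting from the fact that the likelihood function is an invariant of the torus action.
\end{abstract}

\maketitle

\section{Introduction}

Log-linear models are a meeting point of categorical data analysis and toric geometry \cite{Sullivant}. When some observed counts are zero, the likelihood need not attain its supremum on such a model. The question of when the maximum likelihood estimate (MLE) exists goes back to Birch and Haberman; see \cite{FR} for an account.

Am\'endola, Kohn, Reichenbach and Seigal \cite{AKRS} gave an answer in the language of invariant theory. To a model and a sample they attach a torus action. They show that the MLE exists if and only if the orbit of the all-ones vector is closed, and they compute the MLE from a zero of the moment map \cite[Theorems 4.3 and 4.7]{AKRS}. Their proof translates the statistical problem and the orbit problem, separately, into one condition on a polytope. It draws on the Hilbert-Mumford criterion, the Kempf-Ness theorem, the polyhedral criterion for MLE existence, Birch's theorem, and the binomial description of the closure of the model.

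The proof in this paper invokes none of these five results. The likelihood is a monomial whose exponents are the counts, and this monomial is constant on the orbit closure. A point of minimal norm in the orbit closure supplies the exponents of a second monomial with the same property. The second monomial identifies the MLE, proves its uniqueness, and certifies that the orbit is closed. Apart from compactness and one derivative, the only tool is the inequality of arithmetic and geometric means. The closest precedents for the individual steps are in \cite{DDL} and \cite{BL}.

Sections~\ref{sec:MLE} and~\ref{sec:toric} contain the definitions from statistics and invariant theory, with three short lemmas. In Section~\ref{sec:main} we prove the two theorems of \cite{AKRS}, under their original hypotheses (see Theorems~\ref{thm:moment} and~\ref{thm:stability}). Section~\ref{sec:comparison} compares the argument with earlier ones and records where its ingredients come from.

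\section{Maximum likelihood estimation}
\label{sec:MLE}

Let $\Delta_{m-1} \subseteq \RR^m$ be the simplex of non-negative vectors with coordinate sum one. For $c, x \in \RR^m_{\geq 0}$ we write
\[ L_c(x) := x_1^{c_1} \cdots x_m^{c_m}, \qquad \text{with } 0^0 = 1. \]
The function $L_c$ is continuous on $\RR^m_{\geq 0}$. For $c \in \Delta_{m-1}$ it is homogeneous of degree one.

Let $u \in \ZZ^m_{\geq 0}$ be a vector of counts with sample size $n = \sum_j u_j \geq 1$, and put $\bar u = u/n \in \Delta_{m-1}$. The \emph{likelihood} is $L_u = (L_{\bar u})^n$, so it has the same maximizers as $L_{\bar u}$. For a model $\Mcal \subseteq \Delta_{m-1}$, an \emph{MLE} is a maximizer over $\Mcal$, and an \emph{extended MLE} is a maximizer over the Euclidean closure $\overline{\Mcal}$. The two suprema agree by continuity. Hence
\begin{equation}
\label{eq:extended}
\text{the MLEs are exactly the extended MLEs that lie in } \Mcal.
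\end{equation}

On the full simplex the maximization is classical.

\begin{lemma}[Gibbs' inequality]
\label{lem:gibbs}
For $c \in \Delta_{m-1}$, the only maximizer of $L_c$ on $\Delta_{m-1}$ is~$c$.
\end{lemma}

\begin{proof}
Let $S = \{ j : c_j > 0\}$ and $p \in \Delta_{m-1}$. The weighted inequality of arithmetic and geometric means gives
\[ \frac{L_c(p)}{L_c(c)} = \prod_{j \in S} \Big( \frac{p_j}{c_j} \Big)^{c_j} \leq \sum_{j \in S} p_j \leq 1 . \]
If equality holds throughout, the ratios $p_j/c_j$ for $j \in S$ coincide and $p$ vanishes outside~$S$. Then $p = c$.
\end{proof}

\section{Toric invariant theory}
\label{sec:toric}

This section introduces the torus action and proves the two facts about it that we need.

\subsection{Orbits and stability}

A matrix $W \in \ZZ^{d \times m}$, with columns $w_1, \ldots, w_m$, defines an action of the torus $\GT_d = (\CC^\times)^d$ on $\CC^m$ by
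\[ (\lambda \cdot v)_j = \lambda_1^{w_{1j}} \cdots \lambda_d^{w_{dj}} \, v_j . \]
A vector is \emph{unstable} if the Euclidean closure of its orbit contains $0$, and \emph{semistable} otherwise. A non-zero vector with closed orbit is \emph{polystable}, and it is \emph{stable} if, in addition, its stabilizer is finite. We write $\ones$ for the all-ones vector and $\Ocal := \GT_d \cdot \ones$ for its orbit.

Put $v^{(2)} := (|v_1|^2, \ldots, |v_m|^2)$. We use polar coordinates $\lambda_i = e^{y_i/2} \kappa_i$ on the torus, where $y$ ranges over $\RR^d$ and $\kappa$ over the compact group $K = \{ \kappa \in \GT_d : |\kappa_i| = 1 \text{ for all } i\}$. Then
\begin{equation}
\label{eq:polar}
(\lambda \cdot v)_j = e^{\langle y, w_j \rangle/2} \, (\kappa \cdot v)_j
\qquad \text{and} \qquad
|(\lambda \cdot v)_j|^2 = e^{\langle y, w_j \rangle} \, |v_j|^2 .
\end{equation}

\subsection{The moment map}

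The \emph{moment map} of the action is $\mu(v) = 2 W v^{(2)}$.

\begin{lemma}
\label{lem:zero}
The orbit closure $\overline{\Ocal}$ contains a point of minimal Euclidean norm, and $\mu$ vanishes at every such point.
\end{lemma}

\begin{proof}
Such a point $q$ exists because $\overline{\Ocal}$ is closed and non-empty. The torus preserves $\Ocal$, hence also $\overline{\Ocal}$. By~\eqref{eq:polar}, the function $y \mapsto \sum_j e^{\langle y, w_j \rangle} |q_j|^2$ is therefore minimal at $y = 0$. Its gradient there is $W q^{(2)}$.
\end{proof}

\subsection{Invariant monomials}

Each probability vector in the kernel of $W$ gives a monomial that is constant on the orbit closure.

\begin{lemma}
\label{lem:invariant}
Let $c \in \Delta_{m-1}$ satisfy $Wc = 0$.
\begin{itemize}
\item[(a)] We have $L_c(v^{(2)}) = 1$ for all $v \in \overline{\Ocal}$. In particular, $0 \notin \overline{\Ocal}$.
\item[(b)] If all entries of $c$ are positive, then $\Ocal$ is closed.
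\end{itemize}
\end{lemma}

\begin{proof}
For $v = \lambda \cdot \ones$, equation~\eqref{eq:polar} gives $L_c(v^{(2)}) = e^{\langle y, Wc \rangle} = 1$. Part (a) follows by continuity.

If $c$ is positive, then (a) shows that $\overline{\Ocal} \subseteq (\CC^\times)^m$. By~\eqref{eq:polar}, a point $v \in (\CC^\times)^m$ lies in $\Ocal$ if and only if
\[ \log v^{(2)} \in \rsp(W) \qquad \text{and} \qquad \big( v_1/|v_1|, \ldots, v_m/|v_m| \big) \in K \cdot \ones . \]
Both conditions are closed in $(\CC^\times)^m$, since $\rsp(W)$ is a linear subspace of $\RR^m$ and $K \cdot \ones$ is compact. So they hold on $\overline{\Ocal}$, and $\overline{\Ocal} = \Ocal$.
\end{proof}

\section{Main Results}
\label{sec:main}

We apply Lemma~\ref{lem:invariant} to two exponent vectors. The first is the empirical distribution, and the second comes from a zero of the moment map.

\subsection{Log-linear models}
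\label{sec:setup}

Throughout this section, $A \in \ZZ^{d \times m}$ is a matrix with columns $a_1, \ldots, a_m$ and with $\ones \in \rsp(A)$. Its \emph{log-linear model} is
\[ \Mcal_A = \{ p \in \Delta_{m-1} : p_j > 0 \text{ for all } j, \ \log p \in \rsp(A) \} . \]
We fix counts $u \in \ZZ^m_{\geq 0}$ of sample size $n \geq 1$, and set
\[ b := Au, \qquad w_j := n a_j - b . \]
In the terminology of \cite{AKRS}, the resulting action of $\GT_d$ is the one given by the matrix $nA$ with linearization $b$. Its moment map is $\mu(v) = 2(nAv^{(2)} - \|v\|^2 b)$.

For $c \in \Delta_{m-1}$ we have $Wc = n(Ac - A\bar u)$. In particular $W \bar u = 0$, so $0 \notin \overline{\Ocal}$ by Lemma~\ref{lem:invariant}(a). We thus have a continuous map
\[ \pi \colon \overline{\Ocal} \to \Delta_{m-1}, \qquad v \mapsto \frac{v^{(2)}}{\|v\|^2} . \]

\begin{proposition}
\label{prop:identity}
We have $\pi(\Ocal) = \Mcal_A$. If $c \in \Delta_{m-1}$ satisfies $Wc = 0$, then
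\begin{equation}
\label{eq:identity}
L_c(\pi(v)) = \frac{1}{\|v\|^2} \qquad \text{for all } v \in \overline{\Ocal},
\end{equation}
and $L_c = L_{\bar u}$ on $\overline{\Mcal_A}$.
\end{proposition}

\begin{proof}
By~\eqref{eq:polar}, we have $(\lambda \cdot \ones)^{(2)} = e^{-\langle y, b \rangle} \exp(n A\T y)$. So $\pi(\Ocal)$ consists of the probability vectors proportional to $\exp(x)$ for some $x \in \rsp(A)$. This set is $\Mcal_A$, because $\ones \in \rsp(A)$. Equation~\eqref{eq:identity} follows from Lemma~\ref{lem:invariant}(a) and the homogeneity of $L_c$. Its right side does not depend on $c$. Hence $L_c = L_{\bar u}$ on $\pi(\Ocal) = \Mcal_A$, and on $\overline{\Mcal_A}$ by continuity.
\end{proof}

\subsection{From the moment map to the MLE}

We begin with \cite[Theorem 4.7]{AKRS}, since we deduce the stability theorem from it.

\begin{theorem}
\label{thm:moment}
In the setting of Section~\ref{sec:setup}, let $q \in \overline{\Ocal}$ satisfy $\mu(q) = 0$. Then
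\[ \hat p := \frac{q^{(2)}}{\|q\|^2} \]
is the unique extended MLE given $u$ for $\Mcal_A$. When $\ones$ is polystable, $\hat p$ is the unique MLE.
\end{theorem}

\begin{proof}
The point $\hat p = \pi(q)$ lies in $\overline{\Mcal_A}$, by continuity of $\pi$, and $\mu(q) = 0$ says that $W \hat p = 0$. So $L_{\bar u} = L_{\hat p}$ on $\overline{\Mcal_A}$, by Proposition~\ref{prop:identity}. By Lemma~\ref{lem:gibbs}, this function has the unique maximizer $\hat p$. If $\ones$ is polystable, then $q \in \Ocal$. Hence $\hat p \in \Mcal_A$, and~\eqref{eq:extended} applies.
\end{proof}

\subsection{Stability and existence of the MLE}

We now obtain \cite[Theorem 4.3]{AKRS}.

\begin{theorem}
\label{thm:stability}
In the setting of Section~\ref{sec:setup}, the following hold for the model $\Mcal_A$ and the counts $u$.
\begin{itemize}
\item[(a)] The vector $\ones$ is never unstable.
\item[(b)] It is semistable if and only if there is a unique extended MLE. Both always hold.
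\item[(c)] It is polystable if and only if an MLE exists, and the MLE is then unique.
\item[(d)] It is never stable.
\end{itemize}
\end{theorem}

\begin{proof}
We have seen that $0 \notin \overline{\Ocal}$. Lemma~\ref{lem:zero} provides a zero $q \in \overline{\Ocal}$ of the moment map, and $\hat p = \pi(q)$ is the unique extended MLE by Theorem~\ref{thm:moment}. This proves (a) and (b).

If $\ones$ is polystable, then Theorem~\ref{thm:moment} gives a unique MLE. Conversely, if an MLE exists, it equals $\hat p$ by~\eqref{eq:extended}. Then $\hat p$ lies in $\Mcal_A$, so its entries are positive. Since $W \hat p = 0$, Lemma~\ref{lem:invariant}(b) shows that $\Ocal$ is closed. This proves (c).

For (d), choose $r \in \RR^d$ with $A\T r = \ones$. Then $r \neq 0$ and $\langle r, w_j \rangle = n - \langle \ones, u \rangle = 0$ for all~$j$. So the infinitely many elements $(e^{t r_1}, \ldots, e^{t r_d})$, $t \in \RR$, fix $\ones$.
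\end{proof}

As noted in \cite{AKRS}, any $v \in (\CC^\times)^m$ may replace $\ones$ in Theorem~\ref{thm:stability}. Indeed, coordinatewise multiplication by $v$ is a linear isomorphism that commutes with the action and sends $\ones$ to $v$.

\begin{remark}
The equivalence with norm minimization is visible in~\eqref{eq:identity}. Taking $c = \bar u$ and writing $\capac(\ones) = \inf_{v \in \Ocal} \|v\|^2$ for the capacity, we get
\[ \sup_{p \in \Mcal_A} L_u(p) = \capac(\ones)^{-n}, \]
and the supremum is attained exactly when the infimum is. By~\eqref{eq:identity} and Theorem~\ref{thm:moment}, every zero of $\mu$ in $\overline{\Ocal}$ has minimal norm, which is the converse of Lemma~\ref{lem:zero}.

The classical existence criterion also follows: the MLE exists if and only if $Ac = A \bar u$ for some $c \in \Delta_{m-1}$ with positive entries. For one direction take $c = \hat p$. For the other, combine Lemma~\ref{lem:invariant}(b) with Theorem~\ref{thm:stability}(c).
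\end{remark}

\begin{example}
We take the conic of \cite[Example 4.8]{AKRS}, given by
\[ A = \begin{bmatrix} 2 & 1 & 0 \\ 0 & 1 & 2 \end{bmatrix}, \]
with a single observation. For $u = (0,1,0)$ the orbit is $\{ (t, 1, t^{-1}) : t \in \CC^\times \}$. The first invariant, $L_{\bar u}(v^{(2)}) = |v_2|^2$, keeps the orbit away from the origin. The norm is minimal at $q = \ones$, so $\hat p = \frac13 \ones$. The second invariant, $L_{\hat p}(v^{(2)}) = |v_1 v_2 v_3|^{2/3}$, shows that no limit point has a zero coordinate. The orbit is closed and $\hat p$ is the MLE.

For $u = (1,0,0)$ the orbit is $\{ (1, t, t^2) : t \in \CC^\times \}$. The point of minimal norm in its closure is $q = (1,0,0)$, which lies outside the orbit. The extended MLE is $(1,0,0)$, and there is no MLE. \hfill$\diamondsuit$
\end{example}

\section{Comparison with earlier proofs}
\label{sec:comparison}

Theorems~\ref{thm:moment} and~\ref{thm:stability} are due to \cite{AKRS}, and the steps above have precedents. The simplification comes from letting one monomial, $L_{\hat p}$, do the work on both the statistical side and the invariant-theoretic side.

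\subsection{Stability}

In \cite{AKRS}, polystability and MLE existence are each shown to be equivalent to $b$ lying in the relative interior of the convex hull of the vectors $n a_j$. For the MLE this is quoted from \cite[Theorem 8.2.1]{Sullivant}. For the orbit it is the Hilbert-Mumford criterion, which \cite[Appendix A]{AKRS} derives from Gordan's theorem, Farkas' lemma, and a quoted theorem on reaching boundary orbits by one-parameter subgroups.

One could bypass the polytope by combining~\eqref{eq:identity} with the theorem of Kempf and Ness \cite{KN} that an orbit with a vector of minimal norm is closed. That moves the work into their theorem. Its self-contained proof for abelian groups by B\"ohm and Lafuente again uses a Hilbert-Mumford lemma, followed by convexity \cite[Lemma 4.1 and Corollary 5.2]{BL}. Here the implication is Lemma~\ref{lem:invariant}(b) with $c = \hat p$, and no separating hyperplane or degenerating subgroup has to be found.

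The invariants in Lemma~\ref{lem:invariant}(a) are well known. With integer exponents they describe the null cone in \cite[Section 3.4]{AKRS}. With real exponents they appear in \cite[Lemma 4.6 and Proposition 4.8]{BL}, where they separate orbits already known to be closed. It is also standard that $\Ocal$ is closed in $(\CC^\times)^m$.

\subsection{MLE computation}

The proof of \cite[Theorem 4.7]{AKRS} checks that $\hat p$ satisfies the binomial equations of the model, applies \cite[Theorem 3.2]{GMS} to place it in $\overline{\Mcal_A}$, and concludes by Birch's theorem. The point $q$ is supplied by the Kempf-Ness theorem. Here $q$ is a closest point to the origin, and $\hat p \in \overline{\Mcal_A}$ holds by continuity. Optimality and uniqueness both come from Lemma~\ref{lem:gibbs}, with no separate treatment of the boundary.

This part of the argument is closest to Della Pietra, Della Pietra and Lafferty \cite[Lemmas 4.5 and 4.6]{DDL}. They optimize over the closure of the model and differentiate along the action, as Lemma~\ref{lem:zero} does on the orbit closure. They then use the Pythagorean identity for the Kullback-Leibler divergence, see also \cite{Csiszar}. The equality $L_{\bar u} = L_{\hat p}$ is a multiplicative form of that identity. Using the terms at the optimum as weights in the inequality of means is the basic idea of geometric programming duality \cite{DPZ}. Finally, on the orbit itself, the logarithm of~\eqref{eq:identity} is the usual expression for the log-likelihood as minus a shifted log-partition function. The link between such functions and the capacity is explained in \cite[Section 1.2]{BLNW} and \cite[Section 5.3]{AKRS}.

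\end{document}
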